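# HOW MANY PROJECTIONS DO DISTRIBUTED STOCHASTIC GRADIENT ALGORITHMS WITH AN INEQUALITY CONSTRAINT NEED, AND WHEN?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that agents minimize a sum of Lipschitz convex functions over a set $\mathcal X=\{g\le0\}$ inside a ball of radius $R$, where $g$ is convex and its subgradients on the boundary of $\mathcal X$ are bounded away from zero. Yuan, Ho, and Hong showed that one projection per agent, made in the last of $T$ rounds, gives error $O(\ln T/T)$ for strongly convex objectives and $O(1/\sqrt T)$ for convex ones. We determine how far this economy of projections can go. Let $\mathcal X$ contain a ball of radius $r$ with unknown center, and fix any constraint condition number $\kappa>1$. First, for $T\le R^2/(25r^2)$, the rounds after the last projection cannot improve the worst-case order of the error of an exactly feasible output, whereas $O(R^2/r^2)$ subgradients of $g$ can replace a projection. Second, we find the number of projections needed to hold a feasible estimate with a prescribed rate in every round $t$. With $\lambda=\ln(R/r)$, it is $\Theta(\lambda/\ln\lambda)$ for the strongly convex rate $\ln t/t$ and $\Theta(\lambda)$ for the rate $1/t$. For the convex rate $1/\sqrt t$, it is $\Theta(\lambda)$ with gradient noise and $\Theta(\lambda/\ln\lambda)$ without it. The lower bounds cover all randomized black-box algorithms and are worst-case over the dimension.

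**Key words.** distributed convex optimization, inequality constraint, projection complexity, lower bound, stochastic gradient

**AMS subject classifications.** 90C25, 90C60, 93A14

## 1. Introduction

In constrained multiagent optimization, a projection onto the feasible set often costs far more than a subgradient of the function that defines the set. Mahdavi et al. [6] showed that a stochastic gradient method can use such subgradients throughout and project only its output. Yuan, Ho, and Hong [15] carried this idea to time-varying networks. Their algorithms have expected error $O(\ln T/T)$ for strongly convex objectives and $O(1/\sqrt T)$ for convex ones, and each agent projects once, at the end.

Several centralized results are closely related. Yang, Lin, and Zhang [14] obtained the strongly convex rate $O(1/T)$ with one projection. Epoch methods [3, 16] obtain it with $O(\ln T)$ projections and produce feasible points along the way. If $g$ is unavailable, $O(1/\epsilon)$ projections suffice for accuracy $\epsilon$ [11], and lower bounds for sparse projection oracles were recently given in [4].

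Other methods reach feasibility without projecting. They use a known interior point [10], regularity of $g$ on a level set strictly inside the feasible set [5], or overrelaxed subgradient steps [2, 8]. Lower bounds for subgradient methods under an error bound appear in [12], but they do not allow projections. We know of no lower bound on the timing of projections, or on the number needed to stay feasible, when subgradients of a well-conditioned constraint are also available.

This paper addresses two questions raised by [15]. (i) Can the one projection be removed, or made earlier? (ii) The algorithms of [15] guarantee feasibility only at the end. How many projections are needed to keep their rates with an estimate that is feasible in every round?

We work under the assumptions of [15], with a constraint condition number $\kappa>1$. The answers depend on the radius $r$ of a ball contained in the feasible set, a quantity absent from the bounds of [15]. Our contributions are as follows.

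- If an algorithm does not project after round $\tau$, then in every later round up to $R^2/(25r^2)$ its feasible outputs have worst-case error $\Omega(1/\sqrt{\tau+1})$, or $\Omega(1/(\tau+1))$ under strong convexity. The threshold $R^2/r^2$ has the right order, and it does not shrink as $\kappa\downarrow1$.
- We determine, up to constant factors, the number of projections needed to be feasible in every round at each of the rates $\ln t/t$, $1/t$, and $1/\sqrt t$. In particular, the logarithmic count of epoch methods is necessary for the rate $1/t$, and no bounded count keeps the rates of [15] as $r\to0$.
- For the rate $1/\sqrt t$, we give an adaptive rule that saves a factor $\ln\ln(R/r)$ in this count when gradients are exact. We prove that no algorithm makes this saving when gradients are noisy.

The hard instances are high-dimensional. Against randomized algorithms or with noise, their dimension is exponential in the horizon $T$. Against deterministic algorithms without noise, dimension $O(NT)$ suffices for $N$ agents.

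The objectives are variants of the maximum functions of Nemirovski and Yudin [7], hidden by a random rotation as in [13]. The new ingredient is a constraint whose difficult part is renewed in each time window, so that earlier projections cannot expose it.

Section 2 describes the model. Section 3 states the main results and proves the lower bounds. Section 4 gives the matching algorithms, and section 5 concludes.

*Notation and terminology.* Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, and $[s]_+=\max(s,0)$. We write $\nabla g(x)$ for the subgradient returned by an oracle.

## 2. Problem setting and assumptions

A network of $N$ nodes has to solve

$$\text{minimize } f(x)=\sum_{i=1}^N f^i(x)\quad\text{subject to } x\in\mathcal X=\{x\in\mathbb R^d: g(x)\le0\}\subseteq\mathcal B=\{x:\|x\|\le R\},$$

where $f^i$ and $g$ are convex. The optimal value is $f^*$. Node $i$ observes subgradients of $f^i$ with fresh additive noise of mean zero and second moment at most $L_n^2$. The law of the noise depends only on the node and the query point. We number the assumptions as in [15].

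**Assumption 1.** For some integer $B$, the union of the communication graphs over rounds $sB+1,\dots,(s+1)B$ is strongly connected for every $s\ge0$.

**Assumption 2.** The function $g$ takes a negative value, and $\mathcal X$ contains a ball of radius $r$.

**Assumption 3.** On $\mathcal B$, all subgradients of $f^i$ and $g$ have norm at most $L_f$ and $L_g$, respectively.

**Assumption 4.** Each $f^i$ is $\sigma$-strongly convex on $\mathcal B$.

**Assumption 5.** Whenever $g(x)=0$, every subgradient of $g$ at $x$ has norm at least $\rho>0$.

Assumptions 1, 2, 3, and 5 are always in force. The *strongly convex case* adds Assumption 4, and in the *convex case* we put $\sigma=0$. Throughout,

$$\kappa:=L_g/\rho>1,\qquad L_f\ge2\sigma R.$$

The second condition is mild, since Assumptions 3 and 4 already force $L_f\ge\sigma R$. By [14, Lemma 1], Assumptions 2 and 5 imply

$$\operatorname{dist}(x,\mathcal X)\le[g(x)]_+/\rho. \tag{2.1}$$

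An *algorithm* knows $d$ and all the constants above, including $r$, and may be randomized. In round $t$, using the information from earlier rounds, each node may request

- a stochastic subgradient of $f^i$ at one point of $\mathcal B$;
- the value and a subgradient of $g$ at one point of $\mathcal B$;
- the projection onto $\mathcal X$ of one point of $\mathbb R^d$.

The nodes then exchange arbitrary messages along the current links, and node $i$ announces an estimate $\hat x^i_t\in\mathcal B$. The choice of subgradients is part of the instance. Our lower bounds hold even if all nodes share all their information.

An algorithm is *anytime feasible with rate* $C\varepsilon(t)$ if, on every instance of every dimension and for all $i$ and $t\ge1$,

$$\hat x_t^i\in\mathcal X\ \text{ almost surely},\qquad \mathbf E[f(\hat x_t^i)]-f^*\le NC\varepsilon(t).$$

Let $\mathcal P(r)$ be the infimum, over such algorithms, of the worst-case expected total number of projections in an infinite run.

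*Remark* 1. Slater's condition in [15] gives Assumption 2 with some $r>0$. The restriction $\kappa>1$ is necessary. If $\kappa=1$, then $g=\rho\operatorname{dist}(\cdot,\mathcal X)$ on $\mathcal B\setminus\mathcal X$, and one subgradient step computes the exact projection.

## 3. The main results and lower bounds

### 3.1. Statement of the results

For a horizon $T$, define

$$A=\frac{1+\kappa}2,\qquad q=\sqrt{1-A^{-2}},\qquad\zeta=\frac{\kappa-1}{3\kappa+1},\qquad\delta=\frac{\zeta}{12T}.$$

The first theorem concerns the timing of the last projection.

**Theorem 3.1.** *Let $0\le\tau<T\le R^2/(25r^2)$, and put*

$$\alpha=\min\Big\{\frac R{2\sqrt{\tau+1}},\ \frac{L_f}{4\sigma(\tau+1)}\Big\},$$

*omitting the second term in the convex case. For every algorithm that never projects after round $\tau$, there is a noise-free instance, in some dimension, on which the following holds with probability at least $0.9$. Every node $i$ satisfies*

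$$g(\hat x_T^i)>\tfrac18\rho\,\alpha\,\delta\,q^{T-\tau}\qquad\text{or}\qquad f(\hat x^i_T)-f^*\ge\tfrac18NL_f\,\alpha .$$

Thus a feasible output has the order of error that is already attainable by stopping at round $\tau$. With $\tau=0$, the theorem shows that without projections the error of a feasible output stays bounded away from zero for $R^2/(25r^2)$ rounds.

The second theorem counts projections.

**Theorem 3.2.** *Fix $N,B,R,L_f,L_g,\rho,\sigma,L_n$ as in section 2, and let $\lambda=\ln(R/r)$. For every sufficiently large constant $C$, the order of $\mathcal P(r)$ as $r\to0$ is as follows.*

| Case | Rate $\varepsilon(t)$ | Noise | $\mathcal P(r)$ |
|---|---|---|---|
| strongly convex | $\ln(t+1)/t$ | $L_n\ge0$ | $\Theta(\lambda/\ln\lambda)$ |
| strongly convex | $1/t$ | $L_n\ge0$ | $\Theta(\lambda)$ |
| convex | $1/\sqrt t$ | $L_n=0$ | $\Theta(\lambda/\ln\lambda)$ |
| convex | $1/\sqrt t$ | $L_n>0$ | $\Theta(\lambda)$ |

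*The implied constants depend only on $C$ and the fixed parameters.*

Both theorems rest on one construction and two lemmas. Lemma 3.3 verifies the assumptions, and Lemma 3.4 describes what an algorithm can do in a window without projections.

### 3.2. A constraint that is renewed in each window

Fix $a>0$ and checkpoints $0=t_0<t_1<\dots<t_K=T\le R^2/(25r^2)$. *Window* $\ell$ consists of the rounds $n_\ell,\dots,t_\ell$, where $n_\ell=t_{\ell-1}+1$. Put $m=T+1$ and $k=2T$. Choose $\mu>0$ so small that

$$(4+6k^{3/2})\mu\le\zeta R/2,\qquad(3k+2)\mu\le a\delta q^T. \tag{3.1}$$

In particular, $\mu\le R/100$ and $(3m+2)\mu\le a$.

Let $v_1,\dots,v_m,e_1,\dots,e_k$ be an orthonormal frame in $\mathbb R^d$. In this section and the appendices we write $x_i=\langle v_i,x\rangle$.

*Block* $\ell$ is the index set $\{2t_{\ell-1}+1,\dots,2t_\ell\}$, and $\ell(j)$ denotes the block containing $j$. In block $\ell$, set

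$$\delta_{2t_{\ell-1}+1+s}=\delta q^s\qquad(0\le s\le t_\ell-t_{\ell-1}),$$

and set the remaining $\delta_j$ to zero. Then

$$D:=\Big(\sum_j\delta_j^2\Big)^{1/2}\le\delta\sqrt{2T}\le\frac{\zeta}{8\sqrt T}.$$

Define the convex functions

$$c_0(x)=\|x\|-R+\mu,\qquad c_j(x)=\delta_j\,[x_{n_{\ell(j)}}]_+-\langle e_j,x\rangle-3j\mu\quad(1\le j\le k).$$

To move along $v_{n_\ell}$ and remain feasible, one must also move slightly along each $e_j$ of block $\ell$ with $\delta_j>0$.

We combine these functions so that a subgradient exposes only one new $e_j$. For $1\le j\le k$ and $c\in\mathbb R^{k+1}$, let

$$H_j(c)=\max\Big\{\sum_{i=0}^ju_ic_i:\ u\ge0,\ \ \sum_{i<j}u_i^2+\frac{u_j^2}{A^2}\le1,\ \ \sum_{i=0}^ju_i\ge1\Big\}.$$

This function is convex and nondecreasing, and

$$H_j(c)=\begin{cases}\big(\sum_{i<j}[c_i]_+^2+A^2[c_j]_+^2\big)^{1/2}&\text{if }\max_{i\le j}c_i>0,\\[2pt] \max_{i\le j}c_i&\text{otherwise.}\end{cases} \tag{3.2}$$

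Indeed, in the first case the Cauchy–Schwarz maximizer has norm at least $1$ and so meets the last constraint. In the second case a coordinate vector is optimal. Finally, put

$$h_J(x)=\max_{1\le j\le J}H_j(c(x)),\qquad g_J=\frac{\rho\,(h_J-\mu)}{1-\zeta},\qquad h=h_k,\qquad g=g_k .$$

The oracle for $g_J$ finds the smallest maximizing $j$ and returns the least-norm subgradient of $H_j\circ c$, multiplied by $\rho/(1-\zeta)$.

**Lemma 3.3.** *The function $g$ is convex, $0\in\mathcal X\subseteq\mathcal B$, and $g$ satisfies Assumptions 2, 3, and 5, with $\min g\le-2\rho r$. If $y\in\operatorname{span}(v_1,\dots,v_m)$ and $\|y\|\le R/2$, then there is $y^+\in\mathcal X$ with $y_i^+=y_i$ for all $i$ and*

$$\|y^+\|^2\le\|y\|^2+D^2\max_iy_i^2.$$

*Proof.* See Appendix A.

All nodes will have the same objective $f^i=\varphi$, and we write $\varphi^*=\min_{\mathcal X}\varphi$. Call $\varphi$ a *chain* if, for each $t\le T$, there is an oracle $O_t$ that is built from $v_1,\dots,v_t$ alone and agrees with the oracle of $\varphi$ at every $x\in\mathcal B$ satisfying

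$$|x_i|\le\mu\quad\text{for all }i\ge t. \tag{3.3}$$

The basic example is

$$\varphi(x)=\frac\sigma2\|x\|^2+\max_i\pi_i(x), \tag{3.4}$$

where $\pi_i$ is affine in $x_1,\dots,x_i$, and $\pi_{i+1}(x)\le\pi_i(x)$ for $i\ge t$ under (3.3). Its oracle uses the first maximal piece, and $O_t$ discards the pieces with $i>t$.

We compare the actual run of an algorithm with a *truncated run*. Let $J_0=0$, and for $t$ in window $\ell$ let

$$J_t=\begin{cases}t_{\ell-1}+t&\text{if no projection has been requested in rounds }n_\ell,\dots,t,\\ t_\ell+t&\text{otherwise.}\end{cases}$$

The sequence $J_t$ is strictly increasing, and $J_t$ lies in block $\ell$. In round $t$, the truncated run answers with $O_t$, the oracle of $g_{J_t}$, and the projection onto $\{g_{J_t}\le0\}$.

**Lemma 3.4.** *Let $\omega>0$, and let $d$ be sufficiently large in terms of $N,T,R,\mu,\omega$. Draw the frame uniformly at random, and let $\varphi$ be a chain. For every algorithm, there is an event $\mathcal G$ of probability at least $1-\omega$ on which the actual and truncated runs coincide through round $T$.*

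*Moreover, on $\mathcal G$, every estimate $x=\hat x^i_{t_\ell}$ satisfies $|x_m|\le\mu$. If no node projects in window $\ell$, it also satisfies*

$$x_{n_\ell}\le a+\frac{[g(x)]_+}{\rho\,\delta\,q^{\,t_\ell-t_{\ell-1}}}. \tag{3.5}$$

*Proof.* See Appendix B.

### 3.3. Proofs of the lower bounds

*Proof of Theorem* 3.1. Use the checkpoints $0<\tau<T$, or $0<T$ if $\tau=0$. The last window starts at $n=\tau+1$. Take $a=\alpha/16$, $\omega=0.1$, and $L=L_f/2$. Use (3.4) with

$$\pi_i(x)=-L(x_i+3i\mu),\qquad 1\le i\le n.$$

This is a chain, and its subgradients on $\mathcal B$ have norm at most $\sigma R+L\le L_f$.

Apply Lemma 3.3 to $y=\alpha\sum_{i\le n}v_i$. Since $\|y^+\|^2\le2n\alpha^2$,

$$\varphi^*\le\sigma n\alpha^2-L\alpha\le-L\alpha/2.$$

On $\mathcal G$, suppose that $x=\hat x_T^i$ has $g(x)\le\rho\alpha\delta q^{T-\tau}/8$. Then (3.5) gives

$$\varphi(x)\ge\pi_n(x)\ge-L(2a+\alpha/8)=-L\alpha/4.$$

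Hence $\varphi(x)-\varphi^*\ge L_f\alpha/8$. Averaging over the frame yields one fixed instance with the stated probability. ∎

*Proof of the lower bounds in Theorem* 3.2. For an integer $M\ge4$ chosen below, take

$$t_\ell=M^\ell\quad(1\le\ell\le K),\qquad K=\Big\lfloor\frac{\ln(R^2/(25r^2))}{\ln M}\Big\rfloor .$$

Then $n_\ell\le2t_\ell/M$. Let $E_\ell$ be the event that some node projects in window $\ell$, and take $\omega\le1/4$. Suppose that a chain $\varphi$ satisfies

$$x\in\mathcal X,\quad x_{n_\ell}\le a,\quad |x_m|\le\mu\quad\Longrightarrow\quad\varphi(x)-\varphi^*\ge4C\varepsilon(t_\ell). \tag{3.6}$$

For an anytime feasible algorithm, Lemma 3.4 and Markov's inequality give $\Pr(\mathcal G\setminus E_\ell)\le1/4$. Thus $\Pr(E_\ell)\ge1/2$ in both the actual and the truncated run. If (3.6) holds for all $\ell$, some fixed frame forces at least $K/2$ projections in expectation.

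(a) *The strongly convex case.* Let $\beta=R/4$, $\alpha_i=\beta/i$, $L=\sigma R/2$, and $a=R/(256T)$. Use (3.4), without noise, with

$$\pi_i(x)=-\sigma\sum_{j<i}\alpha_jx_j-L(x_i+3i\mu),\qquad1\le i\le m.$$

This is a chain because $0\le\sigma\alpha_i\le L$. The vector $y=\sum_{i\le m}\alpha_iv_i$ has $\|y\|\le R/2$, so the subgradients of $\varphi$ on $\mathcal B$ have norm at most $2\sigma R\le L_f$.

Since $\sigma\sum_{j\ge i}\alpha_j^2\le2\sigma\beta^2/i=L\alpha_i$, every piece satisfies $\pi_i(y^+)\le-\sigma\|y\|^2$. Therefore

$$\varphi^*\le-\frac\sigma2\|y\|^2+\frac\sigma2D^2\beta^2.$$

Write $n=n_\ell\le T/2$. If $x_n\le a$, then keeping only $\pi_n$ and completing squares gives $\varphi(x)\ge-\frac\sigma2\sum_{j<n}\alpha_j^2-2La$. We also have

$$\sum_{j=n}^mj^{-2}\ge\frac1{2n},\qquad D^2\le\frac1{8n},\qquad 2La\le\frac{\sigma\beta^2}{16n}.$$

It follows that

$$\varphi(x)-\varphi^*\ge\frac{\sigma\beta^2}{8n}\ge\frac{\sigma R^2M}{256\,t_\ell}.$$

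Thus (3.6) holds with a constant $M$ for $\varepsilon(t)=1/t$, and with $M=O(\lambda)$ for $\varepsilon(t)=\ln(t+1)/t$. These choices give $K=\Omega(\lambda)$ and $K=\Omega(\lambda/\ln\lambda)$, respectively.

(b) *The convex case without noise.* Let $\Lambda=\sum_{i\le m}1/i=O(\lambda)$, $\alpha_i=R/(2\sqrt{i\Lambda})$, and $a=\alpha_m/4$. Use (3.4) with

$$\pi_i(x)=L_f(\alpha_i-x_i-3i\mu),\qquad1\le i\le m.$$

This is a chain because $\alpha_i$ decreases. Lemma 3.3 with $y=\sum_i\alpha_iv_i$ gives $\varphi^*\le0$. If $x_{n_\ell}\le a$, then

$$\varphi(x)\ge L_f(\alpha_{n_\ell}-2a)\ge L_fR\sqrt{\frac{M}{32\Lambda t_\ell}}.$$

So (3.6) holds with $M=O(\lambda)$, and $K=\Omega(\lambda/\ln\lambda)$.

(c) *The convex case with noise.* Here we make the algorithm project in many windows because it cannot rule out that a projection is needed. Put

$$L=\frac{L_f}2,\qquad b=\frac{64C}R,\qquad M=\max\Big\{4,\Big\lceil\frac{16b^2}{L^2}\Big\rceil\Big\},\qquad\gamma_\ell=\frac b{\sqrt{t_\ell}},\qquad a=\frac{\gamma_KR}{32L}.$$

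Then $\sum_\ell\gamma_\ell\le2b/\sqrt M\le L/2$. For $1\le i\le m$ and $0\le\ell\le K$, define

$$\pi_i(x)=-L(x_i+3i\mu)-\sum_{s:\,n_s\le i}\gamma_sx_{n_s},\qquad\varphi_\ell(x)=\max_i\pi_i(x)+\sum_{s\ne\ell}\gamma_s[x_{n_s}-\mu]_+,$$

where $s$ ranges over $1,\dots,K$. Thus $\varphi_0$ contains all the hinge terms, and $\varphi_\ell$ omits the $\ell$th. These functions are convex and $L_f$-Lipschitz.

The oracle uses the first maximal piece and the hinges with $x_{n_s}>\mu$. For every $\varphi_\ell$, it adds the noise $L_n\xi v_{n_s}$, where $\xi$ is standard normal and $s$ is the largest index with $x_{n_s}>\mu$. If there is no such index, it adds no noise.

Each $\varphi_\ell$ is a chain. Indeed, under (3.3) we have $\pi_{i+1}-\pi_i\le2L\mu-3L\mu+L\mu/2<0$ for $i\ge t$. So $O_t$ can discard the pieces with $i>t$ and ignore all $s$ with $n_s>t$.

We verify (3.6) for $\varphi_\ell$ in window $\ell\ge1$. Let

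$$\alpha=\frac{\gamma_\ell R}{4L},\qquad y=\frac R4v_{n_\ell}+\alpha\sum_{i<n_\ell}v_i .$$

Then $\|y\|^2\le\frac{R^2}{16}\big(1+\frac{b^2}{ML^2}\big)\le R^2/4$. At $y^+$, every piece is at most $-L\alpha$, and the hinges of $\varphi_\ell$ sum to at most $L\alpha/2$. Hence $\varphi_\ell^*\le-\gamma_\ell R/8$.

If $x_{n_\ell}\le a$ and $|x_m|\le\mu$, then keeping only $\pi_m$ and using $[z-\mu]_+-z\ge-\mu$ gives

$$\varphi_\ell(x)\ge-L(3m+2)\mu-\gamma_\ell a\ge-2La\ge-\gamma_\ell R/16.$$

The error is therefore at least $\gamma_\ell R/16=4C/\sqrt{t_\ell}$, as required.

Let $Q_\ell$ be the law of the frame, the random seed, and the truncated run through round $t_\ell$ under $\varphi_\ell$. Let $Q_0$ be the corresponding law under $\varphi_0$. We have shown that $Q_\ell(E_\ell)\ge1/2$.

In these rounds, all $s>\ell$ are ignored. The two truncated oracles thus differ only at points with $x_{n_\ell}>\mu$, where the noise points along $v_{n_\ell}$. There the answers are Gaussians on the same line, with variance $L_n^2$ and means at distance $\gamma_\ell$. Each such answer contributes a factor $\exp(\gamma_\ell^2/L_n^2)$ to the second moment of the likelihood ratio, and there are at most $Nt_\ell$ answers. Consequently,

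$$\mathbf E_{Q_0}\Big[\Big(\frac{dQ_\ell}{dQ_0}\Big)^2\Big]\le\Gamma:=\exp(Nb^2/L_n^2).$$

The Cauchy–Schwarz inequality gives $Q_0(E_\ell)\ge1/(4\Gamma)$. Take $\omega=1/(8\Gamma)$. In the actual run on $\varphi_0$, every window then contains a projection with probability at least $1/(8\Gamma)$. Some frame therefore forces $K/(8\Gamma)=\Omega(\lambda)$ projections in expectation. ∎

*Remark* 2. The hard instances have a strictly feasible origin and a Slater margin of at least $2\rho r$. Their dimension is exponential in $T$ because $\mu$ is exponentially small. For deterministic algorithms on noise-free instances, $d=(4N+3)T+1$ suffices, as explained at the end of Appendix B.

## 4. Matching algorithms

### 4.1. Replacing a projection

Put

$$F(x)=\frac{f(x)}N+\frac{6L_f}\rho[g(x)]_+,\qquad G=L_f(1+6\kappa).$$

The function $F$ is $G$-Lipschitz on $\mathcal B$. By (2.1), $F(\Pi_{\mathcal X}[x])\le F(x)$ for $x\in\mathcal B$, so $F^*:=\min_{\mathcal B}F=f^*/N$.

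The following procedure has the same property as the projection. It is the overrelaxed iteration of [2, 8], with the overrelaxation scaled to the initial violation.

**Algorithm 1. Restoration of feasibility.**

*Input:* $x\in\mathcal B$. Set $y=x$ and $s=\min\{1,[g(x)]_+/(\rho R)\}$.

*Iteration:* while $g(y)>0$, set

$$y\leftarrow\Pi_{\mathcal B}\Big[y-\Big(\frac{g(y)}{\|\nabla g(y)\|}+sr\Big)\frac{\nabla g(y)}{\|\nabla g(y)\|}\Big].$$

*Output:* $y$.

**Lemma 4.1.** *Algorithm 1 stops after at most $9R^2/r^2$ updates, at a point $y\in\mathcal X$ with $F(y)\le F(x)$.*

*Proof.* Assume $g(x)>0$. Let $\bar x$ be the center of the ball in Assumption 2, and let $z=(1-s)\Pi_{\mathcal X}[x]+s\bar x$. The ball of radius $sr$ around $z$ lies in $\mathcal X$, and (2.1) gives $\|x-z\|\le3sR$.

At an infeasible iterate, let $w=\nabla g(y)/\|\nabla g(y)\|$. Since $g(z+srw)\le0$, the subgradient inequality yields

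$$\langle w,y-z\rangle\ge\frac{g(y)}{\|\nabla g(y)\|}+sr.$$

Each update therefore decreases $\|y-z\|^2$ by at least $s^2r^2$, which bounds the number of updates. Finally, $\|y-x\|\le2\|x-z\|\le6g(x)/\rho$, so $F(y)=f(y)/N\le F(x)$. ∎

*Remark* 3. A node can run Algorithm 1 without communication. Thus the range of $T$ in Theorem 3.1 has the right order. The exponentially small violation in that theorem is also unavoidable: by (2.1), the same update with $s=0$ multiplies $\operatorname{dist}(y,\mathcal X)$ by at most $\sqrt{1-\kappa^{-2}}$ at each step.

### 4.2. Proof of the upper bounds in Theorem 3.2

Under Assumption 1, a message can be flooded to all nodes in $NB$ rounds. The network can therefore simulate one step of a centralized method in $NB+1$ rounds. Since $N$ and $B$ are fixed, it suffices to describe a centralized method.

We use the standard bounds for the stochastic subgradient method on $\mathcal B$ [7, 9]. After $n$ steps, a suitable average $z$ of the iterates satisfies $\mathbf E[F(z)]-F^*\le C_0/\sqrt n$. In the strongly convex case, it satisfies $\mathbf E[F(z)]-F^*\le C_0/n$. The constant $C_0$ depends only on $G,R,L_n,\sigma$, and without noise the first bound holds with $C_0=GR$.

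The initial estimate is $\Pi_{\mathcal X}[0]$, computed in round 1. In stage $j=1,2,\dots$, run $2^j$ steps to obtain such an average $z_j$. Let $j_*=\lceil\log_2(R^2/r^2)\rceil=\Theta(\lambda)$.

For $j>j_*$, apply Algorithm 1 to $z_j$ and adopt its output as the estimate. This takes $O(2^j)$ steps and no projection onto $\mathcal X$. For $j\le j_*$, the estimate changes only when one of the rules below calls for a projection.

Every stage can be given a fixed length of order $2^j$ rounds. Hence the last stage $j$ completed by round $t$ satisfies $2^j=\Theta(t)$. Before the first stage ends, the error is at most $2NL_fR$.

(a) *The rate $1/t$, and the rate $1/\sqrt t$ with noise.* Project $z_j$ in every stage $j\le j_*$. This gives the required rate with $O(\lambda)$ projections.

(b) *The rate $\ln(t+1)/t$.* Project $z_j$ in the stages $j_1=1$ and $j_{i+1}=j_i+\lceil\log_2(j_i+1)\rceil$, up to $j_*$. There are $O(j_*/\ln j_*)$ such stages. After stage $j\le j_*$ with $j_i\le j<j_{i+1}$, the expected error in $F$ is at most $C_02^{-j_i}\le C_0(j+1)2^{-j}$, as required.

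(c) *The rate $1/\sqrt t$ without noise.* Run a second subgradient sequence on $\mathcal B$, started at $0$ and never restarted. In stage $j\le j_*$, it makes $2^j$ steps of size $\beta_j=R/(G\sqrt{j_*2^j})$. Let $z'_j$ be the average of its query points in that stage. The usual telescoping inequality gives

$$\sum_{j\le j_*}\beta_j2^j\big(F(z'_j)-F^*\big)\le\frac{R^2}2+\frac{G^2}2\sum_{j\le j_*}\beta_j^22^j=R^2,$$

that is,

$$\sum_{j\le j_*}2^{j/2}\big(F(z_j')-F^*\big)\le GR\sqrt{j_*}. \tag{4.1}$$

Values of $f$ are not needed to compare two points of $\mathcal B$. Along the segment joining them, parametrized by $[0,1]$, the slope of $F$ is monotone and lies in $[-2GR,2GR]$. A Riemann sum with $2^j$ subgradients thus gives the difference of their $F$-values to within $4GR2^{-j}$.

Let $y_j$ be whichever of $z_j,z_j'$ appears better in this comparison, and put $\Delta_j=F(y_j)-F^*$. From the bound for $z_j$ and from (4.1),

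$$\Delta_j\le5GR\,2^{-j/2},\qquad\sum_{j\le j_*}2^{j/2}\Delta_j\le11GR\sqrt{j_*}. \tag{4.2}$$

Project $y_1$. For $2\le j\le j_*$, compare the current estimate with $y_j$, and project $y_j$ only if it appears better by more than $5GR2^{-j/2}$. After stage $j$, the error in $F$ is then at most $14GR2^{-j/2}$, which gives the rate.

Suppose that $i<j$ are consecutive stages with projections. The estimate held before stage $j$ has error at most $\Delta_i$, so the test implies $\Delta_i>GR2^{-j/2}$. Summing over all such pairs and using (4.2), we obtain

$$\sum 2^{-(j-i)/2}\le11\sqrt{j_*}.$$

Hence at most $11j_*^{3/4}$ pairs have $j-i<\frac12\log_2j_*$. Since the gaps sum to at most $j_*$, there are at most $2j_*/\log_2j_*$ other pairs. The total number of projections is $O(\lambda/\ln\lambda)$. ∎

## 5. Conclusion

For $\kappa>1$ and in the worst case over the dimension, the final projection in [15] can be neither removed nor moved much earlier until the horizon reaches order $R^2/r^2$. Keeping the rates of [15] with a feasible estimate in every round takes $\Theta(\lambda/\ln\lambda)$ or $\Theta(\lambda)$ projections, as specified in Theorem 3.2. We have not determined these counts for randomized algorithms in dimension polynomial in $R/r$. The sharp dependence of the constants on the network and the noise level also remains open.

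## Appendix A. Proof of Lemma 3.3

The function $H=\max_jH_j$ is convex and nondecreasing, so $h=H\circ c$ is convex. Since $h\ge c_0$, we have $\mathcal X=\{h\le\mu\}\subseteq\mathcal B$. By (3.2), every point with $c(x)\le0$ is feasible, including the origin.

The point $y^+=y+\sum_j\delta_j[y_{n_{\ell(j)}}]_+e_j$ has the asserted coordinates and norm bound. It satisfies $c(y^+)\le0$.

Let $\bar x=2r\sum_je_j$. The bound on $T$ gives $\|\bar x\|\le0.57R$ and $r\le R/5$. If $\|z\|\le r$, then $c_0(\bar x+z)<0$ and $c_j(\bar x+z)\le\delta_jr+r-2r\le0$. Also, all $c_j(\bar x)$, including $c_0(\bar x)$, are at most $-2r$. This proves Assumption 2 and $g(\bar x)\le-2\rho r$.

It remains to bound subgradients. Fix $x\in\mathcal B$, and write $c=c(x)$ and $h=h(x)$. By the chain rule, every subgradient of the function $h$ at $x$ has the form

$$s=u_0s_0+\sum_{j\ge1}u_j\big(\delta_j\xi_jv_{n_{\ell(j)}}-e_j\big),\qquad u\in\partial H(c),\quad s_0\in\partial\|x\|,\quad\xi_j\in[0,1].$$

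Here $u$ is a convex combination of maximizers in the definitions of those $H_j$ that attain $h$. In particular, $u\ge0$, $\|u\|\le A$, and $\langle u,c\rangle=h$.

If $h<0$, then $H$ equals the largest coordinate near $c$. Thus $u$ is a probability vector and $\|s\|\le1+D$.

Now let $h\ge0$. We claim that

$$u_0\Big|\sum_{j\ge1}u_jc_j\Big|\le\mu,\qquad u_0>0\ \Longrightarrow\ c_0\ge0. \tag{A.1}$$

If $h=0$, then $c\le0$ and every $u_jc_j$ vanishes. If $h>0$, each maximizer is supported on positive coordinates of $c$ and has zeroth entry $[c_0]_+/h\le\mu/h$. Therefore $0\le\sum_{j\ge1}u_jc_j\le h$ and $u_0\le\mu/h$. This proves (A.1).

Put $p=u_0s_0-\sum_{j\ge1}u_je_j$, so that $\|s-p\|\le D\|u\|$. If $u_0=0$, then $\|p\|=\|u\|$. Otherwise, (A.1) gives $\|x\|\ge R/2$ and $s_0=x/\|x\|$. Write $\langle e_j,x\rangle=z_j-c_j$, where the definition of $c_j$ gives $\|z\|\le DR+3k^{3/2}\mu$. By (A.1) and (3.1),

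$$\big|\|p\|^2-\|u\|^2\big|=\frac{2u_0}{\|x\|}\Big|\sum_{j\ge1}u_j(z_j-c_j)\Big|\le\frac4R\Big(\mu+\frac{\|u\|^2\|z\|}2\Big)\le\Big(2D+\frac\zeta2\Big)\max\{1,\|u\|^2\}.$$

Since $3D\le\zeta/2$, we obtain $\|s\|\le(1+\zeta)A$ in all cases.

If $h=\mu$, then

$$0<\|[c]_+\|\le h=\langle u,c\rangle\le\|u\|\,\|[c]_+\|.$$

Hence $\|u\|\ge1$, and the same estimate gives $\|s\|\ge1-\zeta$. As $A(1+\zeta)/(1-\zeta)=\kappa$, multiplying by $\rho/(1-\zeta)$ proves Assumptions 3 and 5. ∎

## Appendix B. Proof of Lemma 3.4

Call $v_1,\dots,v_t,e_1,\dots,e_{J_t}$ *revealed* after round $t$ of the truncated run. The answers through round $t$ involve no other frame vectors, because $n_\ell\le t$ for the current window $\ell$. The index $J_t$ is determined before the answers of round $t$ are given. By rotational invariance and induction, conditionally on the seed, the past noise, and the revealed vectors, the unrevealed vectors form a uniform frame in the orthogonal complement of the revealed ones.

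Let $\mathcal G$ be the event that the following hold in every round $t\le T$ of the truncated run.

1. Each subgradient query has inner product at most $\mu$ in absolute value with every vector unrevealed after round $t-1$.
2. Each returned projection and each estimate has inner product at most $\mu$ in absolute value with every vector unrevealed after round $t$.

There are at most $4NT$ such test points, all in $\mathcal B$. Each is determined by the corresponding conditioning information. The spherical cap bound [1, Lemma 2.2] and a union bound give

$$\Pr(\mathcal G^c)\le8NT(3T+1)\exp\Big(-\frac{(d-3T-1)\mu^2}{2R^2}\Big)\le\omega$$

for sufficiently large $d$. We now show that, on $\mathcal G$, every truncated answer is also the actual answer. The two runs then coincide by induction. Fix a round $t$ in window $\ell$.

*Objective queries.* These satisfy (3.3), so the chain property applies.

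*Constraint queries.* Let $x$ be the query, and let $J_t\le j<k$. Both $e_j$ and $e_{j+1}$ were unrevealed after round $t-1$. In particular,

$$c_j(x)\ge\delta_j[x_{n_{\ell(j)}}]_+-(3j+1)\mu .$$

If $j+1$ lies in block $\ell$ and $\delta_{j+1}>0$, then $j$ also lies in block $\ell$ and $\delta_{j+1}=q\delta_j$. Hence

$$c_{j+1}(x)\le q\delta_j[x_{n_\ell}]_+-(3j+2)\mu.$$

Otherwise, either $\delta_{j+1}=0$ or the vector $v_{n_{\ell(j+1)}}$ is still unrevealed. In that case $c_{j+1}(x)\le-(3j+1)\mu$. In both cases,

$$c_{j+1}(x)\le\min\{c_j(x),\,q\,c_j(x)\}. \tag{B.1}$$

If some $c_i(x)$ with $i\le j$ is positive, then (3.2), (B.1), and $A^2q^2=A^2-1$ give

$$H_{j+1}^2-H_j^2=A^2[c_{j+1}]_+^2-(A^2-1)[c_j]_+^2\le0.$$

If none is positive, then $H_{j+1}=H_j$. The first maximizing index is therefore at most $J_t$, and the two oracles agree.

*Projection queries.* In a round with a projection, $J_t\ge t_{\ell-1}+t_\ell+1$. Every $j>J_t$ therefore has $\delta_j=0$ or lies in a later block.

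Let $p$ be the projection of the query onto $\{g_{J_t}\le0\}$, a subset of $\mathcal B$. On $\mathcal G$, we have $c_j(p)\le2\mu-3j\mu<0$ for all $j>J_t$. By (3.2),

$$h(p)\le\max\{0,h_{J_t}(p)\}\le\mu,$$

so $p\in\mathcal X$. Since $\mathcal X\subseteq\{g_{J_t}\le0\}$, the point $p$ is also the projection onto $\mathcal X$. This argument places no restriction on the norm of the query.

*Estimates.* Let $x=\hat x_{t_\ell}^i$. The vector $v_m$ is never revealed, so $|x_m|\le\mu$. If window $\ell$ contains no projection, then $e_j$ is unrevealed for $j=t_{\ell-1}+t_\ell+1$, and $\delta_j=\delta q^{t_\ell-t_{\ell-1}}$. Thus

$$\frac{[g(x)]_+}\rho\ge h(x)-\mu\ge c_j(x)-\mu\ge\delta q^{t_\ell-t_{\ell-1}}x_{n_\ell}-(3k+2)\mu.$$

Together with (3.1), this proves (3.5). ∎

For a deterministic algorithm without noise, choose each frame vector at the moment it is revealed, orthogonal to all earlier frame vectors and all test points already determined. Choose the remaining vectors in the same way after round $T$. This is possible in dimension $(4N+3)T+1$, and it makes $\mathcal G$ hold with certainty.
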